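# Monotone Additive Random Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random statistic assigns to each bounded random variable a distribution rather than a number, and leaves constants unchanged. A weighted sample mean is a random statistic that is monotone in stochastic dominance and additive for independent sums. So is its weighted average with a deterministic monotone additive statistic. We ask whether there are any other examples. There are none among the random statistics whose mean doubles when the stakes are doubled, and in particular none among the unbiased ones. In general, however, there are. We construct a monotone additive random statistic whose variance, on every nonconstant bounded gamble, is positive and no larger than the range of the gamble. This linear order of growth is the smallest possible. The construction rests on an action of conformal maps on probability distributions.

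## 1 Introduction

When a gamble is summarized by a noisy number, where can the noise come from? A statistician's estimate of a location is random because it is computed from a sample. In several models of bounded rationality, an agent's valuation of a gamble is random for the same reason: she tries the gamble a few times and averages the results.

Mu, Pomatto, Strack and Tamuz (2024) study noiseless summaries. They show that a statistic $\Phi$ of bounded random variables that is monotone in first-order stochastic dominance and additive for independent sums must be a mixture of CARA certainty equivalents. Both axioms remain meaningful when the summary is itself a random variable $TX$. Monotonicity then says that a better gamble receives a stochastically higher valuation. Additivity says that valuing two independent gambles together gives the same distribution as valuing them independently and adding the results.

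Sampling satisfies both axioms. Let $X_1,X_2,\ldots$ be independent copies of $X$, let $\Phi$ be a monotone additive statistic, and let $c_0,c_1,\ldots$ be non-negative weights that sum to one. Then
$$
TX=c_0\Phi(X)+\sum_{i\ge1}c_iX_i \tag{1}
$$
is monotone and additive. We call it a *sampling statistic*. Is every monotone additive random statistic of this form?

Our main result is that the answer is no. Under (1), multiplying a gamble by $\lambda$ multiplies the variance of its valuation by $\lambda^2$. We construct a monotone additive $T$ such that
$$
0<\operatorname{Var}[TX]\le \max[X]-\min[X]
$$
for every nonconstant bounded $X$ (Theorem 1). An agent who uses $T$ values every such gamble with noise, but the noise becomes negligible relative to the stakes as they grow. She nevertheless respects stochastic dominance exactly, and it makes no difference how she brackets independent risks.

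Dependence on the stakes is essential. If the *mean* of $TX$ doubles whenever $X$ is doubled, then a monotone additive $T$ must be a sampling statistic (Theorem 2). In particular, the unbiased ones are exactly the weighted averages of the expectation and of independent draws. Neither a sample nor any form of continuity appears among the assumptions of this characterization.

The example in Theorem 1 comes from complex analysis. Every conformal map of the upper half-plane into itself that is asymptotic to the identity induces an additive transformation of bounded distributions (Theorem 3). We find a flow of such maps along which all violations of stochastic dominance can be repaired by a deterministic additive shift.

### 1.1 Related Literature

The theorem of Mu et al. (2024) has counterparts for heavy tails (Fritz, Mu and Tamuz, 2026), for random vectors (Whitmeyer, 2026a) and for the convex order (Whitmeyer, 2026b). These results concern deterministic statistics. Homomorphisms from convolution semigroups into groups are studied by Ruzsa and Székely (1988) and Mattner (2004). Sampling is taken as a primitive of behavior by Osborne and Rubinstein (1998).

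The closest work on maps from distributions to distributions is Sandomirskiy and Tamuz (2025). They characterize exponential tilts by additivity and preservation of the support, on domains such as the finitely supported distributions on the natural numbers. Nontrivial tilts do not preserve stochastic dominance. The transformations in Theorem 3 include the tilts, but in general preserve only the endpoints of the support. We know of no earlier monotone example outside (1), and of no earlier version of Theorem 2.

Our proofs borrow several tools. The Markov kernels in §4.1, their composition law and their generators appear in Franz, Hasebe and Schleißinger (2020), who build on Biane (1998) and Letac and Malouche (2000). Averages of tilted means are the mixed Esscher premiums of actuarial science (see Goovaerts, Kaas, Laeven and Tang, 2004). The functions $r_b$ in §4.2 are tilted, unnormalized versions of the zero-bias densities of Goldstein and Reinert (1997). One step uses the classical $2\times2$ case of the Bessis–Moussa–Villani conjecture, which was proved in general by Stahl (2013). Gaussian smoothing and testing on rare large prizes are both devices of Mu et al. (2024).

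In §2 we define random statistics and state the main result. In §3 we treat the scale-free case, and in §4 we explain the construction. The appendix contains the remaining proofs.

## 2 Monotone Additive Random Statistics

We identify random variables with their distributions. Summands are independent unless a coupling is specified. We write $L^\infty$ for the bounded random variables, $\ge_1$ for first-order stochastic dominance, and $\min[X]$ and $\max[X]$ for the endpoints of the support. Let
$$
M_X(a)=\mathbb E[e^{aX}],\qquad L_X(a)=\log M_X(a),\qquad K_a(X)=L_X(a)/a .
$$
The map $a\mapsto K_a(X)$ extends continuously to $\overline{\mathbb R}=[-\infty,\infty]$, with values $\min[X]$, $\mathbb E[X]$ and $\max[X]$ at $-\infty$, $0$ and $\infty$.

A *random statistic* is a map $T$ that assigns to the distribution of each $X\in L^\infty$ a distribution $TX$ on $\mathbb R$, with $Tc=c$ for constants $c$. It is

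- *additive* if $T(X+Y)$ and $TX+TY$ have the same distribution, and
- *monotone* if $X\ge_1Y$ implies $TX\ge_1TY$.

Monotonicity confines $TX$ to $[\min[X],\max[X]]$. The case in which $TX$ is always a constant is settled by the following result.

**Theorem** (Mu et al., 2024, Theorem 1). *A law-invariant map $\Phi\colon L^\infty\to\mathbb R$ with $\Phi(c)=c$ is monotone and additive if and only if $\Phi(X)=\int K_b(X)\,d\mu(b)$ for a Borel probability measure $\mu$ on $\overline{\mathbb R}$. This mixing measure is unique.*

Our main result shows that these statistics, even when combined with sampling, do not exhaust the random ones.

**Theorem 1.** *There is a monotone additive random statistic $T$ such that*
$$
0<\operatorname{Var}[TX]\le\max[X]-\min[X]
$$
*for every nonconstant $X\in L^\infty$. In particular, $T$ is not a sampling statistic.*

The last assertion holds because (1) has variance $\operatorname{Var}[X]\sum_{i\ge1}c_i^2$, which is either zero or quadratic in the stakes.

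The linear order of the bound cannot be improved. Suppose $T$ is additive and $\operatorname{Var}[TX]>0$ for some $X$. Replacing $X$ by the sum of $n$ independent copies multiplies both its range and the variance of its valuation by $n$.

## 3 Scale-Free Statistics

The statistic in Theorem 1 treats small and large gambles differently. The next result shows that every example outside (1) must do so, and that the difference must already be visible in its mean.

**Theorem 2.** *A random statistic $T$ is monotone, additive, and satisfies $\mathbb E[T(2X)]=2\,\mathbb E[TX]$ for all $X\in L^\infty$ if and only if*
$$
TX=c_-\min[X]+c_0\,\mathbb E[X]+c_+\max[X]+\sum_{i\ge1}c_iX_i \tag{2}
$$
*for non-negative weights that sum to one, where the $X_i$ are independent copies of $X$.*

In particular, a monotone additive $T$ is *unbiased*, meaning that $\mathbb E[TX]=\mathbb E[X]$ for all $X$, if and only if (2) holds with $c_-=c_+=0$. Individual draws emerge in the proof because the zeros of a moment generating function have integer multiplicities.

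Theorem 2 also constrains arbitrary monotone additive random statistics at extreme stakes.

**Proposition 1.** *Let $T$ be a monotone additive random statistic, and let $\lambda_n>0$ tend to $0$ or to $\infty$. There is a subsequence along which $\lambda_n^{-1}T(\lambda_nX)$ converges in distribution for every $X\in L^\infty$, and the limit has the form (2).*

We do not obtain a classification of all monotone additive random statistics. We also leave open whether examples outside (1) exist on the larger domain of random variables with everywhere finite moment generating functions.

## 4 Overview of the Proof of Theorem 1

### 4.1 Conformal Maps Act on Distributions

Let $\mathbb H$ be the upper half-plane, and let $\mathcal F$ be the set of holomorphic maps $\phi\colon\mathbb H\to\mathbb H$ with $\phi(iy)/(iy)\to1$ as $y\to\infty$. We use two standard facts (see Maassen, 1992, and Franz et al., 2020, Chapter 2).

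First, $\phi\in\mathcal F$ if and only if $1/\phi$ is the Cauchy transform $\int(z-b)^{-1}d\sigma(b)$ of a probability measure $\sigma$ on $\mathbb R$. In that case $\operatorname{Im}\phi(z)\ge\operatorname{Im}z$. Second, finite positive measures converge weakly to $\sigma$ if and only if their total masses and Cauchy transforms converge to those of $\sigma$.

Each $\phi\in\mathcal F$ therefore defines probability measures $\sigma^\phi_a$, weakly continuous in $a\in\mathbb R$, by
$$
\int\frac{d\sigma_a^\phi(b)}{z-b}=\frac1{\phi(z)-a}.
$$
We use them to average the tilted means $L_X'(b)$, which increase from $\min[X]$ to $\max[X]$. Let $\mathcal U$ be the set of injective $\phi\in\mathcal F$ with $\phi(z)/z\to1$ as $|z|\to\infty$.

**Theorem 3.** *For every $\phi\in\mathcal U$ and $X\in L^\infty$ there is a unique bounded distribution $P_\phi X$ such that*
$$
L'_{P_\phi X}(a)=\int L_X'(b)\,d\sigma_a^\phi(b)\qquad\text{for all }a\in\mathbb R. \tag{3}
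$$
*It has the same minimum and maximum as $X$, and it is weakly continuous in $\phi$ under pointwise convergence. Each $P_\phi$ is additive, and $P_{\phi\circ\psi}=P_\phi P_\psi$.*

Additivity is immediate from (3). The content of the theorem is that the right-hand side comes from a probability distribution.

### 4.2 A Flow That Is Almost Monotone

For $0<t\le1$ set
$$
\alpha_t=\tfrac18t^{2/3},\qquad \omega_t(b)=\min\{1,|b|^{-\alpha_t}\},\qquad
v_t(z)=\int_{\mathbb R}\Big(\frac1{b-z}-\frac1b\Big)|b|\,\omega_t(b)\,db .
$$
Let $\phi_t$ solve $\partial_t\phi_t=v_t(\phi_t)$ with $\phi_0(z)=z$. We show in §A.2 that $\phi_t\in\mathcal U$. In the rest of this section and in Appendix A we write
$$
X_t=P_{\phi_t}X ,
$$
and $Z$ denotes a centered Gaussian with positive variance.

For a random variable $V$ with everywhere finite $M_V$, define
$$
r_b^V(y)=\mathbb E\big[(L_V'(b)-V)\,e^{b(V-y)};\,V<y\big],\qquad
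J_t^V(y)=\int_0^\infty\omega_t(\beta)\big(r^V_\beta(y)-r^V_{-\beta}(y)\big)\,d\beta ,
$$
the latter whenever the integral converges. The first lemma identifies $J_t$ as the rate at which the flow carries probability upward across $y$.

**Lemma 1.** *For $X\in L^\infty$, the function $\mathbb P[X_t+Z>y]$ is continuous on $[0,1]\times\mathbb R$ and continuously differentiable for $t>0$. Its time derivative is $J_t^{X_t+Z}(y)$.*

Two ordered c.d.f.s must touch before they can cross. The key lemma says that where they touch, any excess flux of the lower distribution is bounded by a multiple of the density. This is exactly the kind of flux that a translation produces.

**Lemma 2.** *There is an absolute constant $C_0>0$ such that the measures*
$$
d\nu_t(b)=C_0\,|b|^{-1-\alpha_t/2}\,\mathbf 1_{|b|>1}\,db
$$
*have the following property. Let $X,Y\in L^\infty$, $0<t\le 1$, $U=X_t+Z$ and $V=Y_t+Z$. If $U\ge_1V$ and $\mathbb P[U>y]=\mathbb P[V>y]$, then the densities of $U$ and $V$ have a common value $f(y)$ at $y$, and*
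$$
J_t^U(y)-J_t^V(y)\ge-f(y)\int\big(K_b(U)-K_b(V)\big)\,d\nu_t(b).
$$

The error in this inequality comes entirely from the slope of $\omega_t$, which we therefore want to be small. On the other hand, $\omega_t$ must decay for $v_t$ to be finite. The exponent $2/3$ balances these two demands.

**Lemma 3.** *For $X\in L^\infty$ we have $\operatorname{Var}[X_1]\le\max[X]-\min[X]$.*

### 4.3 Repairing Monotonicity

*Proof of Theorem 1.* Since $\nu_t(\mathbb R)=4C_0/\alpha_t$, the quantity $\Lambda_t=\int_0^t\nu_s(\mathbb R)\,ds$ is finite. Define the real numbers
$$
\Gamma_t(X)=\int_0^te^{\Lambda_t-\Lambda_s}\int K_b(X_s)\,d\nu_s(b)\,ds .
$$
They are additive in $X$ and satisfy $\partial_t\Gamma_t(X)=\int K_b\big(X_t+\Gamma_t(X)\big)\,d\nu_t(b)$ for $t>0$. Our statistic is
$$
TX=e^{-\Lambda_1}\big(X_1+\Gamma_1(X)\big).
$$
It is additive and fixes constants. Its variance obeys the upper bound by Lemma 3. The variance is positive for nonconstant $X$, because $X_1$ has the same minimum and maximum as $X$.

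To prove monotonicity, let $X\ge_1Y$ and $\varepsilon>0$, and put
$$
\gamma_t=\Gamma_t(X)-\Gamma_t(Y)+\varepsilon e^{2\Lambda_t},\qquad U_t=X_t+\gamma_t+Z,\qquad V_t=Y_t+Z .
$$
For $t>0$,
$$
\gamma_t'>\int\big(K_b(U_t)-K_b(V_t)\big)\,d\nu_t(b). \tag{4}
$$
The function $D(t,y)=\mathbb P[U_t>y]-\mathbb P[V_t>y]$ is strictly positive at $t=0$. Let $t_*$ be the supremum of those $t\le1$ for which $D>0$ on $[0,t]\times\mathbb R$. Then $U_t\ge_1V_t$ for $t\le t_*$, and so $\gamma_t\ge\varepsilon$ on $[0,t_*]$ by (4).

Suppose $D(t_*,y)=0$ for some $y$. Then $t_*>0$ and $\partial_tD(t_*,y)\le0$. But Lemma 1, Lemma 2 (applied to $X+\gamma_{t_*}$ and $Y$) and (4) give, at $t=t_*$,
$$
\partial_tD(t,y)=J_t^{U_t}(y)-J_t^{V_t}(y)+\gamma_t'f(y)>0 ,
$$
since $f(y)>0$. Hence $D(t_*,\cdot)>0$.

Suppose next that $t_*<1$, and choose $t_1\in(t_*,1]$ with $\gamma_t\ge\varepsilon/2$ on $[0,t_1]$. By Theorem 3, $\mathbb P[X_t>\max[X]-\varepsilon/4]$ is positive and lower semicontinuous in $t$, so it is bounded below by some $q>0$. Thus for $t\le t_1$,
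$$
D(t,y)\ge q\,\mathbb P\big[Z>y-\max[X]-\varepsilon/4\big]-\mathbb P\big[Z>y-\max[Y]\big].
$$
The right-hand side is positive for large $y$, because $\max[X]\ge\max[Y]$ and $Z$ is Gaussian. The same argument with minima handles the left tail. On the remaining compact set of values of $y$, continuity keeps $D$ positive slightly beyond $t_*$, which is a contradiction.

Therefore $t_*=1$ and $U_1\ge_1V_1$. Letting $\varepsilon$ and the variance of $Z$ tend to zero gives $TX\ge_1TY$. ∎

# Appendix

Throughout, $C$ is an absolute constant whose value may change from line to line. We use the divided differences
$$
g[a,b]=\frac{g(b)-g(a)}{b-a},\qquad g[a,a,b]=\partial_a\,g[a,b]=\frac{g(b)-g(a)-g'(a)(b-a)}{(b-a)^2},
$$
extended by continuity to $a=b$.

## A Omitted Proofs for Theorem 1

### A.1 Proof of Theorem 3

Call $\phi\in\mathcal F$ *admissible* if for every $X\in L^\infty$ some bounded $P_\phi X$ satisfies (3). Such a distribution is unique, since (3) determines its moment generating function.

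**Step 1: Properties of admissible maps.** For $a>0$, the image of $\sigma^\phi_a$ under $b\mapsto b/a$ has Cauchy transform $a/(\phi(az)-a)$. As $a\to\infty$ this tends to $1/(z-1)$, because $az/\phi(az)\to1$ by dominated convergence. So the mass of $\sigma_a^\phi$ escapes to $+\infty$, and (3) gives $\max[P_\phi X]=\max[X]$. The minimum is treated in the same way.

The probability measure $\int\sigma_b^\psi\,d\sigma_a^\phi(b)$ has Cauchy transform $1/(\phi(\psi(z))-a)$. Hence a composition of admissible maps is admissible, with $P_{\phi\circ\psi}=P_\phi P_\psi$.

Suppose admissible maps $\phi_n$ converge pointwise to $\phi\in\mathcal F$. Then $\sigma_a^{\phi_n}\to\sigma_a^\phi$ weakly, so the right-hand side of (3) converges. The distributions $P_{\phi_n}X$ lie in a fixed compact interval, and each of their weak limit points satisfies (3) for $\phi$. So $\phi$ is admissible and $P_{\phi_n}X\to P_\phi X$.

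It remains to show that every $\phi\in\mathcal U$ is admissible.

**Step 2: Elementary maps.** A real translation $z\mapsto z-d$ has $\sigma_a=\delta_{a+d}$. It is admissible, and acts by exponential tilting.

Now let $\phi(z)=z-h/(z-b)$ with $h>0$ and $b\in\mathbb R$. The solutions of $\phi(z)=a$ are
$$
\lambda_\pm(a)=\frac{a+b\pm\Delta}{2},\qquad \Delta=\sqrt{(a-b)^2+4h},
$$
and partial fractions give $\sigma_a=\sum_\pm\lambda_\pm'(a)\delta_{\lambda_\pm(a)}$. So the right-hand side of (3) is the logarithmic derivative of
$$
M_X(\lambda_+)M_X(\lambda_-)=\mathbb E\Big[e^{(a+b)(X+X')/2}\cosh\big(\tfrac12|X-X'|\Delta\big)\Big], \tag{5}
$$
where $X'$ is an independent copy of $X$. For $s\ge0$,
$$
2\cosh(s\Delta)=\operatorname{tr}\exp\left(s\begin{pmatrix}a-b&0\\0&b-a\end{pmatrix}+s\begin{pmatrix}0&2\sqrt h\\2\sqrt h&0\end{pmatrix}\right).
$$
By the Lie product formula, this function of $a$ is a pointwise limit of non-negative combinations of the functions $e^{ay}$ with $|y|\le s$. The Laplace transforms of finite positive measures on a fixed compact interval form a convex cone that is closed under pointwise limits. Hence (5) is the Laplace transform of a positive measure on $[\min[X],\max[X]]$. Normalizing this measure shows that $\phi$ is admissible.

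**Step 3: Slit maps.** Let $\gamma$ be a simple arc that starts on $\mathbb R$ and otherwise lies in $\mathbb H$. Let $g\colon\mathbb H\setminus\gamma\to\mathbb H$ be the conformal bijection with $g(z)-z\to0$ at infinity. By Loewner's theorem (Lawler, 2005, §4.1), read backward in time, $g^{-1}$ is the solution map over a finite time interval of $\dot z=-1/(z-u(s))$, for some continuous real function $u$.

On each half-plane $\{\operatorname{Im}z\ge y\}$ with $y>0$, this vector field is bounded, Lipschitz in $z$ and uniformly continuous in $s$. Its Euler steps preserve these half-planes, so the Euler scheme converges pointwise. Each Euler step is an elementary map from Step 2. Hence $g^{-1}$ is admissible.

**Step 4: General $\phi\in\mathcal U$.** Since $\phi(\cdot+i\varepsilon)\to\phi$, we may assume that $\phi$ extends to an injective holomorphic map from $\{\operatorname{Im}z>-\varepsilon\}$ into $\mathbb H$. Then $\phi(\mathbb R)\cup\{\infty\}$ is a Jordan curve, with $\Omega=\phi(\mathbb H)$ on one side and $\mathbb R$ on the other. Let $\gamma_n$ be a simple arc that runs from $\mathbb R$ to $\phi(-n)$ through $\mathbb H\setminus\overline\Omega$ and then follows $\phi([-n,n])$. Let $g_n$ be the corresponding map from Step 3.

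Write $g_n(\phi(i))=d_n+i\kappa_n$. Since $g_n\circ\phi\in\mathcal F$, we have $\kappa_n\ge1$. The conformal bijections
$$
\chi_n(z)=g_n^{-1}(\kappa_nz+d_n)
$$
from $\mathbb H$ to $\mathbb H\setminus\gamma_n$ satisfy $\chi_n(i)=\phi(i)$ and $\operatorname{Im}\chi_n(z)\ge\kappa_n\operatorname{Im}z$. In particular, the $\kappa_n$ are bounded.

Each domain $\mathbb H\setminus\gamma_n$ contains $\Omega$, and each finite boundary point of $\Omega$ lies on its boundary for all large $n$. Under these conditions, Carathéodory's kernel theorem (Pommerenke, 1992, Theorem 1.8) gives a subsequence of $\chi_n$ that converges locally uniformly to a conformal map onto $\Omega$. This limit is $\phi\circ A$ for an automorphism $A$ of $\mathbb H$ that fixes $i$. We may also assume $\kappa_n\to\kappa\ge1$.

Now $\operatorname{Im}\phi(A(iy))\ge\kappa y$, and $\phi$ is finite on $\mathbb R$, so $A$ fixes $\infty$. Thus $A$ is the identity, and $\kappa=1$. The admissible maps $g_n^{-1}(z+d_n)=\chi_n(z/\kappa_n)$ therefore converge to $\phi$ along the subsequence. ∎

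### A.2 Geometry of the Flow

**Lemma 4.** *For $0\le s\le t\le1$, the equation $\dot z_u=v_u(z_u)$ has a solution map $\phi_{s,t}\in\mathcal U$ from time $s$ to time $t$. There is an absolute constant $\eta\in(0,\frac12]$ such that, for every $c\ge1$, the image of $\phi_t=\phi_{0,t}$ omits the segment*
$$
\{c+iy:\ 0<y\le\eta\,t\,c^{1-\alpha_t/4}\}.
$$

*Proof.* Combining $b$ with $-b$ and integrating by parts gives
$$
\frac{v_t(z)}z=\int_0^\infty\frac{2\beta\,\omega_t(\beta)}{\beta^2-z^2}\,d\beta=\int_1^\infty\alpha_t\beta^{-1-\alpha_t}\log\Big(1-\frac{\beta^2}{z^2}\Big)d\beta , \tag{6}
$$
with the principal logarithm. Put $x=\beta/|z|$. The logarithm has modulus at most $2x^2$ when $x\le\frac12$, and at most $\pi+\log(1+x^2)+\big|\log|1-x^2|\big|$ in general. Changing variables to $x$ yields
$$
|v_t(z)|\le C\alpha_t^{-1}|z|^{1-\alpha_t}. \tag{7}
$$
Moreover, $\operatorname{Im}v_t>0$ and $\int_0^1\alpha_t^{-1}dt<\infty$. By Cauchy's estimates, $v_t$ is locally Lipschitz with constants integrable in $t$. So solutions exist, are unique, remain in $\mathbb H$, and depend holomorphically and injectively on the initial point. By Gronwall's inequality, $1+|z_u|$ changes by at most a factor $C$ along a trajectory. Integrating $\frac d{du}\log z_u=v_u(z_u)/z_u$, and using (7) with dominated convergence, gives $\phi_{s,t}(z)/z\to1$ as $|z|\to\infty$.

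Now consider a trajectory that starts at time $0$ and has $z_t=c+iy$, where $c\geq 1$ and $y\le c$. The imaginary axis is invariant, so $\vartheta_u=\arg z_u$ lies in $(0,\pi/2)$. The argument of $1-\beta^2/z_u^2$ is non-negative, and it is at least $\pi/2-\vartheta_u$ when $\beta\ge|z_u|$. Hence (6) gives
$$
\dot\vartheta_u\ge(\pi/2-\vartheta_u)\,\omega_u(|z_u|).
$$
In particular $\vartheta_u\le\vartheta_t\le\pi/4$. Since $|z_u|\le Cc$, it follows that $\dot\vartheta_u\ge c^{-\alpha_u}/C$. For $u\le t/8$ we have $\alpha_u\le\alpha_t/4$. Therefore $y/c\ge\vartheta_t\ge t\,c^{-\alpha_t/4}/C$, and any sufficiently small $\eta$ works. ∎

Since $v_t(-\bar z)=-\overline{v_t(z)}$, the measure $\sigma^{\phi_t}_{-a}$ is the reflection of $\sigma^{\phi_t}_a$. So the map $X\mapsto X_t$ commutes with reflection, as well as with adding constants.

### A.3 Proof of Lemma 1

The next lemma is a form of the generator formula for the kernels $\sigma_a^\phi$ (compare Franz et al., 2020, §4.8).

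**Lemma 5.** *Let $v(z)=d+\int\big(\frac1{b-z}-\frac1b\big)dw(b)$, where $d\in\mathbb R$ and $w$ is a positive measure with $\int(|b|+b^2)^{-1}dw(b)<\infty$. Suppose that $\psi_h\in\mathcal F$ and $(\psi_h(z)-z)/h\to v(z)$ pointwise as $h\downarrow0$. Then for every bounded, twice continuously differentiable $g$ and every $a\in\mathbb R$,*
$$
\lim_{h\downarrow0}\frac1h\Big(\int g\,d\sigma_a^{\psi_h}-g(a)\Big)=-d\,g'(a)+\int\Big(g[a,a,b]+\frac{g'(a)}b\Big)dw(b).
$$

*Proof.* The formula holds for constants. It holds for $g(b)=1/(z-b)$ with $z\in\mathbb H$, where both sides equal $-v(z)/(z-a)^2$. By conjugation it holds for these functions with any nonreal $z$.

Let
$$
e_1(b)=\frac{b-a}{1+(b-a)^2},\qquad e_2(b)=\frac{(b-a)^2}{1+(b-a)^2}.
$$
By partial fractions, the formula holds for $e_1$, for $e_2$, and for $e_2(b)/(z-b)$ with nonreal $z\ne a\pm i$. So the positive measures $h^{-1}e_2\,d\sigma_a^{\psi_h}$ converge weakly to $dw(b)/(1+(b-a)^2)$. Finally, every $g$ as in the statement equals $g(a)+g'(a)e_1+e_2\tilde g$ for a bounded continuous $\tilde g$. ∎

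We also need two properties of $r_b^V$. Since $\mathbb E[(L_V'(b)-V)e^{bV}]=0$,
$$
r_b^V(y)=\mathbb E\big[(V-L_V'(b))\,e^{b(V-y)};\,V\ge y\big].
$$
For each $y$, one of the two expressions for $r_b^V(y)$ has a non-negative integrand, so $r_b^V\ge0$. Applying Fubini's theorem to the first expression when $a<b$, and to the second when $a>b$, gives
$$
\int e^{ay}r_b^V(y)\,dy=M_V(a)\,L_V'[a,b]. \tag{8}
$$
The case $a=b$ follows by continuity.

*Proof of Lemma 1.* Write $L_t=L_{X_t}$. By Theorem 3, $X_t$ is weakly continuous in $t$ and stays in a fixed compact interval. This gives the asserted continuity. It also shows that all $a$-derivatives of $L_t(a)$ are jointly continuous, and that $L_t'$ and $L_t''$ are uniformly bounded.

For $0<t<1$, apply Lemma 5 with $\psi_h=\phi_{t,t+h}$ and $g=L_t'$. Since $g[a,a,b]+g'(a)/b=\partial_a\big(\frac ab\,g[a,b]\big)$, the right derivative of $L_t'(a)$ in $t$ is
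$$
\int\partial_a\big(a\,L_t'[a,b]\big)\operatorname{sgn}(b)\,\omega_t(b)\,db .
$$
The integrand is $O((1+|b|)^{-1-\alpha_t})$, locally uniformly in $a$. So the integral is continuous in $(t,a)$ for $t>0$, and the right derivative is a derivative. Integrating from $0$ to $a$ and using (8),
$$
\partial_tM_{X_t}(a)=a\,M_{X_t}(a)\int L_t'[a,b]\operatorname{sgn}(b)\,\omega_t(b)\,db=a\int e^{ay}J_t^{X_t}(y)\,dy .
$$
Here the integral defining $J_t^{X_t}$ converges in $L^1(dy)$. Indeed, $r_b^{X_t}$ is supported in $[\min[X],\max[X]]$ and has total mass $L_t'[0,b]=O(1/(1+|b|))$.

The Laplace transform of $\mathbb P[X_t>y]-\mathbb P[X_s>y]$ is $(M_{X_t}(a)-M_{X_s}(a))/a$. So for $0<s<t$ this function equals $\int_s^tJ_u^{X_u}(y)\,du$ for almost every $y$.

We now convolve with the density $f_Z$ of $Z$. By (8),
$$
r_b^{X_u+Z}=r_b^{X_u}*f_Z+\operatorname{Var}[Z]\,f_{X_u+Z},
$$
where $f_{X_u+Z}$ is the density of $X_u+Z$. The last term does not depend on $b$, and so $J_u^{X_u}*f_Z=J_u^{X_u+Z}$. This function is continuous in $(u,y)$ for $u>0$ by dominated convergence, because (8) shows that the measures $r_b^{X_u}(y)\,dy$ are weakly continuous in $u$. ∎

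### A.4 A Lower Bound on the Density

The segments omitted in Lemma 4 force the density to be large at points that have much probability just below them and that lie below a tilted mean.

**Lemma 6.** *Let $Y\in L^\infty$ and $0<t\le 1$, and let $f$ be the density of $V=Y_t+Z$. Let $c\ge1$ and $\tau=\frac12\eta^2t^2c^{2-\alpha_t/2}$. If $0<\beta\le c/2$ and $m=L_V'(\beta)>0$, then*
$$
\int_{-1/c}^0e^{cx}f(x)\,dx\le f(0)\Big(\frac1c+\frac2{\tau m}\Big).
$$

*Proof.* The maps $\psi_s(z)=c+\sqrt{(z-c)^2-2s}$ form the flow of the vector field $1/(c-z)$. Each belongs to $\mathcal U$ and maps $\mathbb H$ onto $\mathbb H$ minus the segment from $c$ to $c+i\sqrt{2s}$. By Lemma 4, $\chi=\psi_\tau^{-1}\circ\phi_t$ is well defined and belongs to $\mathcal U$. So
$$
V_s=P_{\psi_s}P_\chi Y+Z,\qquad0\le s\le\tau,
$$
is a path of distributions that ends at $V_\tau=V$.

Write $L_s=L_{V_s}$. Apply Lemma 5 with $w=\delta_c$ and $d=1/c$. Adding $Z$ changes $L_s'$ by a fixed linear function, which does not affect second divided differences. As in the proof of Lemma 1, we obtain
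$$
\partial_sL_s'(a)=L_s'[a,a,c],\qquad\partial_sL_s(a)=L_s'[a,c]-L_s'[0,c]. \tag{9}
$$
Multiply the density of $V_s$ and the function $r_c^{V_s}$ by $\exp(-\int_s^\tau L_u'[0,c]\,du)$, and call the results $f_s$ and $\rho_s$. Both are jointly continuous, and $f_\tau=f$. By (8), (9) and uniqueness of Laplace transforms,
$$
\partial_sf_s=\rho_s\ge0 .
$$

Let $s_0\ge0$ be the smallest time such that $L_s'(\beta)\ge m/2$ throughout $[s_0,\tau]$. On this interval $L_s'(c)\ge m/2$. Since $L_s''\ge0$ and $\tau\le(c-\beta)^2$, equation (9) also gives $\partial_sL_s'(\beta)\le L_s'(c)/\tau$ there. It follows that
$$
\int_{s_0}^\tau L_s'(c)\,ds\ge\frac{\tau m}2 . \tag{10}
$$
Indeed, if $s_0=0$ this follows from the first bound. If $s_0>0$ it follows from the second, since $L_s'(\beta)$ then goes from $m/2$ to $m$.

Let $B_0=\int_{-\infty}^0e^{cx}f_{s_0}(x)\,dx$. For $s\in[s_0,\tau]$, the function
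$$
e^{cy}\rho_s(y)=\int_{-\infty}^y\big(L_s'(c)-x\big)e^{cx}f_s(x)\,dx
$$
is nondecreasing on $y\le0$, and its value at $0$ is at least $L_s'(c)B_0$. By (10),
$$
f(0)\ge\int_{s_0}^\tau\rho_s(0)\,ds\ge\frac{\tau m}2B_0 .
$$
For $x\le0$ we also have
$$
e^{cx}f(x)=e^{cx}f_{s_0}(x)+\int_{s_0}^\tau e^{cx}\rho_s(x)\,ds\le e^{cx}f_{s_0}(x)+f(0).
$$
Integrating over $[-1/c,0]$ bounds the left-hand side of the lemma by $B_0+f(0)/c$, and the result follows. ∎

### A.5 Proof of Lemma 2

By translation we may take $y=0$. The difference of the two c.d.f.s has an extremum at $0$, so the densities agree there. We write $\alpha=\alpha_t$ and $\omega=\omega_t$, and denote by $J_{\le N}$ the integral defining $J_t(0)$, truncated at $\beta=N$.

Couple $U$ and $V$ through their quantile functions. Then $U\ge V$, and the events $\{U<0\}$ and $\{V<0\}$ agree almost surely. Let $W$ equal $V$ on this event and $U$ off it, so that $V\le W\le U$. We first compare $W$ with $V$.

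**Step 1: Integration by parts.** Let $B(b)=\mathbb E[e^{bV};V<0]$. This function is decreasing and log-convex, and it is unchanged if $V$ is replaced by $W$. Since $r_b^V(0)=L_V'(b)B(b)-B'(b)$,
$$
r_b^W(0)-r_b^V(0)=B(b)\big(L_W'(b)-L_V'(b)\big).
$$
For $\beta\ge0$ define the non-negative functions
$$
p(\beta)=L_W(\beta)-L_V(\beta),\qquad n(\beta)=L_V(-\beta)-L_W(-\beta),\qquad \ell(\beta)=-\frac{B'(-\beta)}{B(-\beta)} .
$$
Then $p(0)=n(0)=0$, and
$$
J^W_{\le N}-J^V_{\le N}=\int_0^N\omega(\beta)\big(B(\beta)p'(\beta)-B(-\beta)n'(\beta)\big)\,d\beta .
$$
Integrate by parts, and discard the non-negative terms $\omega(N)B(N)p(N)$ and $-\int_0^N\omega B'p$. This gives
$$
J^W_{\le N}-J^V_{\le N}\ge-\omega(N)B(-N)n(N)+\int_0^NI(\beta)\,d\beta , \tag{11}
$$
where
$$
I(\beta)=|\omega'|\,B(\beta)\,p+B(-\beta)\,n\,\big(\omega\ell-|\omega'|\big).
$$
Because $M_W(-N)\ge B(-N)$, we have $B(-N)n(N)\le\mathbb E[e^{-NV};V>0]$. So the boundary term in (11) tends to $0$. For $\beta<1$ we have $\omega'=0$, and hence $I(\beta)\ge0$.

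**Step 2: Pairing $\beta$ with $-\beta$.** Fix $\beta>1$. Let $m=L_V'(\beta)$, $m^+=\max\{m,0\}$ and $q=e^{-2\beta m^+}$. By convexity of $L_V$, we have $M_V(-\beta)/M_V(\beta)\ge q$.

Let $\xi=W-V\ge0$, and let $Q$ be the probability measure with density $e^{-\beta V}/M_V(-\beta)$. Then $\mathbb E_Q[e^{-\beta\xi}]=e^{-n}$. Since $\xi$ vanishes on $\{V<0\}$, Jensen's inequality gives
$$
e^p-1=\frac{\mathbb E[e^{\beta V}(e^{\beta\xi}-1)]}{M_V(\beta)}\ge q\,\mathbb E_Q[e^{\beta\xi}-1]\ge q(e^n-1)\ge e^{qn}-1 .
$$
Thus $p\ge qn$. By log-convexity, $B(\beta)\ge e^{-2\beta\ell}B(-\beta)$. We also have $|\omega'|=\alpha\omega/\beta$ with $\alpha\le\frac18$, and
$$
1-qe^{-2\beta\ell}\le2\beta\ell+\min\{1,2\beta m^+\}.
$$
Together these imply
$$
I(\beta)\ge\omega\,B(-\beta)\,n\,\Big(\frac\ell2-\frac\alpha\beta\min\{1,2\beta m^+\}\Big). \tag{12}
$$

**Step 3: The remaining error.** Let $c=\beta/(4\alpha)$, so that $c\ge2\beta$. The right-hand side of (12) is non-negative unless $m>0$ and $\ell\le1/(2c)$. Suppose both conditions hold, and let $f$ be the density of $V$.

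The number $\ell$ is the mean of $-x$ under the probability density $e^{-\beta x}f(x)/B(-\beta)$ on $x<0$. By Markov's inequality and Lemma 6,
$$
B(-\beta)\le2\int_{-1/c}^0e^{-\beta x}f(x)\,dx\le2e^2\int_{-1/c}^0e^{cx}f(x)\,dx\le2e^2f(0)\Big(\frac1c+\frac2{\tau m}\Big).
$$
Since $t^2=512\alpha^3$ and $(4\alpha)^{\alpha/2}\ge\frac12$, we have $\tau\ge\alpha\beta^{2-\alpha/2}/C$. Substituting into (12),
$$
I(\beta)\ge-2e^2f(0)\,\alpha\beta^{-\alpha}\Big(\frac1c+\frac{4\beta}\tau\Big)\frac n\beta\ \ge\ -C_0f(0)\,\beta^{-1-\alpha/2}\,\frac n\beta
$$
for an absolute constant $C_0$. The final bound therefore holds for every $\beta>1$. Moreover,
$$
n/\beta=K_{-\beta}(W)-K_{-\beta}(V)\le K_{-\beta}(U)-K_{-\beta}(V).
$$
So (11) yields
$$
\liminf_{N\to\infty}\big(J^W_{\le N}-J^V_{\le N}\big)\ge-f(0)\int_{b<0}\big(K_b(U)-K_b(V)\big)\,d\nu_t(b).
$$

**Step 4: Reflection.** We have $-U\le-W$, with equality on $\{-U<0\}=\{-W<0\}$. Also, $-U$ is distributed as $(-X)_t+Z$, so Lemma 6 applies to it. Hence Steps 1–3 apply with $(-U,-W,-V)$ in place of $(V,W,U)$.

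Reflection exchanges $r_b(0)$ with $r_{-b}(0)$, and so changes the sign of $J_{\le N}$. Together with $K_{-b}(-U)=-K_b(U)$, this gives
$$
\liminf_{N\to\infty}\big(J^U_{\le N}-J^W_{\le N}\big)\ge-f(0)\int_{b>0}\big(K_b(U)-K_b(V)\big)\,d\nu_t(b).
$$
Adding the last two displays proves the lemma. ∎

### A.6 Proof of Lemma 3

The function $|b|\omega_t(b)$ is even and increasing in $|b|$, so its Poisson integral at a given height is smallest on the imaginary axis. Hence
$$
\operatorname{Im}v_t(x+iy)\ge\int_{-1}^1\frac{y|b|}{b^2+y^2}\,db\ge-2y\log y .
$$
It follows that $e^{2t}\log\operatorname{Im}z_t$ is nondecreasing along trajectories. Since $e^{-2}<\frac14$, we get $\operatorname{Im}\phi_1(x+iy)\ge y^{1/4}$ for $y\le1$. For $y\ge1$ we use $\operatorname{Im}\phi_1(x+iy)\ge y$.

Write $\sigma_a=\sigma_a^{\phi_1}$, and let $x$ be an atom of neither $\sigma_a$ nor $\sigma_0$. The function $y\mapsto\int\arg(x+iy-b)\,d\sigma_a(b)$ tends to $\pi\sigma_a((x,\infty))$ as $y\to0$, and to $\pi/2$ as $y\to\infty$. Its derivative is the real part of $1/(\phi_1(x+iy)-a)$. Subtracting the corresponding function for $a=0$ gives
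$$
\big|\sigma_a((x,\infty))-\sigma_0((x,\infty))\big|\le\frac{|a|}\pi\int_0^\infty\frac{dy}{(\operatorname{Im}\phi_1(x+iy))^2}\le\frac{3|a|}\pi\le|a| .
$$
By (3) and Fubini's theorem,
$$
|L'_{X_1}(a)-L'_{X_1}(0)|\le|a|\int L_X''(x)\,dx=|a|\,(\max[X]-\min[X]).
$$
Dividing by $|a|$ and letting $a\to0$ bounds $L''_{X_1}(0)=\operatorname{Var}[X_1]$. ∎

## B Omitted Proofs for Section 3

### B.1 Proof of Theorem 2

The "if" direction is immediate. For the converse, observe that for each $a\in\mathbb R$ the map $X\mapsto K_a(TX)$ is a deterministic monotone additive statistic. By the theorem of Mu et al., there is a unique probability measure $\mu_a$ on $\overline{\mathbb R}$ with
$$
K_a(TX)=\int K_b(X)\,d\mu_a(b). \tag{13}
$$
Since $K_b(2X)=2K_{2b}(X)$, our hypothesis and uniqueness make $\mu_0$ invariant under doubling. A finite measure with this property is supported on $\{-\infty,0,\infty\}$. Let $c_\pm=\mu_0(\{\pm\infty\})$.

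**Step 1: The support of $\mu_a$.** If $U\ge_1V$ take values in $[0,x]$, then
$$
e^{-|a|x}\big(\mathbb E[U]-\mathbb E[V]\big)\le K_a(U)-K_a(V)\le e^{|a|x}\big(\mathbb E[U]-\mathbb E[V]\big). \tag{14}
$$
To see this, couple them so that $U\ge V$ and differentiate $K_a(V+s(U-V))$ in $s$.

For $x>0$ and $0<p<1$, let $B_{x,p}$ equal $x$ with probability $p$ and $0$ otherwise. As $p\to0$, $K_b(B_{x,p})$ converges boundedly to $x\mathbf 1_{b=\infty}$. Apply (14) to $TB_{x,p}$ and $0$, and let first $p\to0$ and then $x\to0$. This gives $\mu_a(\{\infty\})=c_+$.

Next apply (14) to $TB_{x,p}$ and $TB_{x,q}$ with $q<p$. The terms $b=\pm\infty$ in (13) cancel, and letting $q\to0$ gives
$$
\int_{\mathbb R}K_b(B_{x,p})\,d\mu_a(b)\le e^{|a|x}px .
$$
Take $p=e^{-sx}$ with $s>|a|$. The integrand is non-negative, and it is at least $x(1-s/b)$ for $b>s$. Dividing by $x$ and letting $x\to\infty$ shows that $\mu_a((s,\infty))=0$.

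The same argument applies to the statistic $X\mapsto-T(-X)$. Thus $\mu_a(\{\pm\infty\})=c_\pm$, and the rest of $\mu_a$ lies in $[-|a|,|a|]$. Setting $SX=TX-c_-\min[X]-c_+\max[X]$, we have
$$
K_a(SX)=\int_{[-|a|,|a|]}K_b(X)\,d\mu_a(b). \tag{15}
$$

**Step 2: The measures $\mu_a$ are dilations of one another.** By (15), $SB_{x,p}$ takes values in $[0,x]$ and has mean $\mu_0(\{0\})px$. So the measures $\frac y{px}\mathbb P[SB_{x,p}\in dy]$ converge weakly, along some sequence $p\to0$, to a measure $\pi_x$ on $[0,x]$ of mass $\mu_0(\{0\})$.

Let $h(u)=(e^u-1)/u$. Apply (15) to $B_{x,p}$, divide by $px$, and pass to the limit. For all $a\ne0$ and $x>0$ we obtain
$$
\int h(ay)\,d\pi_x(y)=\int_{\mathbb R}h(xb)\,d\mu_a(b).
$$
Define $m_k(a)=\int_{\mathbb R}(b/a)^kd\mu_a(b)$ and $n_k(x)=\int(y/x)^kd\pi_x(y)$. Both are bounded by $1$ in absolute value, and the identity becomes
$$
\sum_{k\ge0}\frac{(ax)^k}{(k+1)!}\big(m_k(a)-n_k(x)\big)=0 .
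$$
Suppose the terms of order below $k$ vanish identically. Then $m_k(a)-n_k(x)=O(|ax|)$ for $|ax|\le1$. Letting $x\to0$ shows that $m_k(a)$ does not depend on $a$. Letting $a\to0$ then shows that $n_k(x)$ equals the same constant. By induction, all terms vanish.

Moments determine compactly supported measures. So the restriction of $\mu_a$ to $\mathbb R$ is the image under $c\mapsto ac$ of the measure $\theta=\pi_1$ on $[0,1]$. By (15),
$$
L'_{SX}(a)=\int L_X'(ca)\,d\theta(c). \tag{16}
$$

**Step 3: Integrality.** Let $X=\pm1$ with equal probabilities, so that
$$
L_X'(u)=\tanh u=\sum_{k=1,3,5,\ldots}\frac{2u}{u^2+(k\pi/2)^2}.
$$
Let $\zeta_k$ be the image of the measure $c^{-1}d\theta(c)$ on $(0,1]$ under $c\mapsto k\pi/(2c)$, and let $\zeta=\zeta_1+\zeta_3+\cdots$. Then (16) reads
$$
\frac{M'_{SX}(a)}{M_{SX}(a)}=\int\Big(\frac1{a-is}+\frac1{a+is}\Big)d\zeta(s).
$$
This holds for $a>0$, and by analytic continuation for $\operatorname{Re}a>0$.

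The left-hand side is meromorphic in the plane, with simple poles whose residues are positive integers. It is odd, and real on $\mathbb R$, so it is purely imaginary on the imaginary axis away from its poles. The real part of the right-hand side is a Poisson integral. By Stieltjes inversion, $\zeta$ is a locally finite sum of point masses with integer weights.

The measure $\zeta_1\le\zeta$ is carried by $[\pi/2,\infty)$ and satisfies
$$
\zeta_1(\{s\})=\zeta(\{s\})-\sum_{k=3,5,\ldots}\zeta_1(\{s/k\}).
$$
By induction over the atoms of $\zeta$ in increasing order, $\zeta_1$ also has integer weights. Hence $\theta=c_0\delta_0+\sum_{i\ge1}c_i\delta_{c_i}$ for some finite or infinite list $(c_i)$, with repetitions allowed. Integrating (16) for a general $X$ gives
$$
L_{SX}(a)=c_0\,a\,\mathbb E[X]+\sum_{i\ge1}L_X(c_ia).
$$
This is (2). The weights sum to one because $T$ fixes constants. ∎

### B.2 Proof of Proposition 1

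Each $T_nX=\lambda_n^{-1}T(\lambda_nX)$ is a monotone additive random statistic, and so has mixing measures $\mu_a^n$ as in (13). Since $\overline{\mathbb R}$ is compact, we can pass to a subsequence along which $\mu_a^n$ converges weakly for every rational $a$. Then $K_a(T_nX)$ converges for every rational $a$ and every $X$. All the distributions $T_nX$ lie in $[\min[X],\max[X]]$, so they converge weakly.

Weak limits preserve stochastic dominance and convolution. The limit is therefore a monotone additive random statistic. Its mean is
$$
\lim_n\int K_{\lambda_nb}(X)\,d\mu_0(b),
$$
where $\mu_0$ is the mixing measure of $X\mapsto\mathbb E[TX]$. By dominated convergence, this is a fixed convex combination of $\min[X]$, $\mathbb E[X]$ and $\max[X]$. It doubles when $X$ is doubled, so Theorem 2 applies. ∎
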